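# Characterizing the Effect of Replication in Linear Dirichlet Random Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing normal random effects by a Dirichlet process often shortens the credible intervals for fixed effects. We ask what becomes of this variance improvement when each of $n$ subjects is measured $r=n^{\rho+o(1)}$ times. We treat the coefficient of one bounded, centered, randomly assigned subject-level covariate, with a smooth compactly supported prior on the parameters, when the random effects are in fact normal. For $0<\rho<2/3$ the Dirichlet and normal posteriors agree asymptotically, and the intervals have nominal coverage. For $2/3<\rho<4$ the coverage of the Dirichlet intervals tends to zero, even though the base measure is correctly specified. For $4/5<\rho<4$ the Dirichlet posterior variance is smaller than the normal one by a power of $n$, so the improvement is both very large and spurious.

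# 1 Introduction

A linear mixed model with $r$ replicates on each of $n$ subjects can be written

$$Y_{ij}=\mu+\beta x_i+\psi_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,r, \tag{1}$$

where $x_i$ is a subject-level covariate, such as a treatment, and the $\varepsilon_{ij}$ are independent $\mathcal N(0,\sigma^2)$. The normal model takes the $\psi_i$ to be independent $\mathcal N(0,c\sigma^2)$. The Dirichlet model draws them from a distribution with prior $\mathcal{DP}(m,\mathcal N(0,c\sigma^2))$.

Kyung, Gill and Casella (2009) report that the Dirichlet model tends to give shorter intervals for fixed effects, and attribute this to the removal of extraneous variability. Their calculations use one observation per random effect. Replication makes each random effect easier to see, so one might expect it to help the Dirichlet model. We show that, beyond a sharp threshold, it invalidates the intervals for $\beta$.

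## 1.1 Background

The Dirichlet process is due to Ferguson (1973), and its urn representation to Blackwell and MacQueen (1973). Its use for random effects is developed by Bush and MacEachern (1996), Burr and Doss (2005) and Kyung *et al.* (2010). Li, Müller and Lin (2011) explain how the random mean of the process affects the interpretation of the intercept.

Kyung *et al.* (2009) compare the two models conditionally on the matrix $\mathbf A$ that assigns subjects to subclusters. Their inequality holds on the column space of $\mathbf A$ and is reversed on within-subcluster contrasts. A generic data vector has components of both kinds, so the inequality does not decide the comparison for typical data. We average over $\mathbf A$ and do not use it.

For regression with a fixed symmetric error density, Chae (2015) and Chae, Kim and Kleijn (2019) prove Bernstein–von Mises theorems under Dirichlet mixture priors. These do not cover a kernel whose width is forced to zero, as happens under replication. Failures of semiparametric posteriors go back to Diaconis and Freedman (1986), whose location examples use a badly matched base measure; see also Ritov *et al.* (2014). We know of no earlier result locating a replication threshold for (1). The same balance that produces our threshold, $nh^3\asymp1$ for a bandwidth $h$, appears in the work of Cattaneo, Crump and Jansson (2014) on kernel estimators of average derivatives.

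Our positive result adapts the contraction arguments of Ghosal and van der Vaart (2007). It also uses a bound on score error by Hellinger distance, an idea of Jiang and Zhang (2009). Chen and Wu (2026) sharpen such bounds by polynomial approximation, and Ignatiadis and Kankanala (2026) study the related compound decision risk of Dirichlet posteriors. Our negative result borrows Gaussian integration by parts with two replicas from spin glass theory (Talagrand 2011).

## 1.2 Overview

Let $V_D$ be the Dirichlet posterior variance of $\beta$, and $V_N$ the asymptotic posterior variance under the normal model. Suppose that the random effects are truly normal, the covariates are bounded, centered and iid, and the prior is smooth with compact support. With $r=n^{\rho+o(1)}$ we prove the following limits.

| Replication | $V_D/V_N$ | Coverage of Dirichlet intervals |
|---|---|---|
| $0<\rho<2/3$ | $1$ | nominal |
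| $2/3<\rho\le 4/5$ | not determined | $0$ |
| $4/5<\rho<4$ | $0$ | $0$ |

The heuristic is as follows. The Dirichlet likelihood rewards values of $\beta$ at which two residual means nearly tie. For $r\le n^2$, the tails of the sample contain about $r^{1/2}$ isolated near ties, and each contributes about $\pm r^{1/2}$ to the derivative of the log likelihood. Their total, of order $r^{3/4}$, overtakes the usual $n^{1/2}$ at $r=n^{2/3}$.

Section 2 describes the model and its score. Section 3 proves the results in the table, and Section 4 discusses their limits.

# 2 Dirichlet Random Effects Models with Replicates

We first reduce the posterior to a function of the subject means, and then describe its derivative at isolated observations.

## 2.1 The Model and Its Posterior

Fix $c,m>0$. We assume the following throughout.

1. The prior for $(\mu,\beta,\sigma)$ has a positive, continuously differentiable density on a compact rectangle in $\mathbb R^2\times(0,\infty)$. The conjugate prior restricted to any such rectangle qualifies.
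2. The data follow (1) at an interior point $(\mu_0,\beta_0,\sigma_0)$, with $\psi_i$ iid $\mathcal N(0,c\sigma_0^2)$.
3. The $x_i$ are iid from a fixed law on $[-1,1]$ with mean $0$ and variance $v_x>0$. The covariates, random effects and errors are independent.
4. As $n\to\infty$, $\log r/\log n\to\rho\in(0,4)$.

Under the normal model, the posterior of $\beta$ is asymptotically $\mathcal N(\hat\beta,V_N)$, where $\hat\beta$ is the least squares slope and $V_N=c\sigma_0^2/(nv_x)$. We write $\beta_D$ and $V_D$ for the posterior mean and variance under the Dirichlet model.

Translate so that $\mu_0=0$, and put $a=\rho/2$ and $h=r^{-1/2}=n^{-a+o(1)}$. The subject means are $\beta_0x_i+u_i$, where the $u_i$ are iid $\mathcal N(0,s^2)$ with $s^2=\sigma_0^2(c+h^2)$. Set

$$b=\beta-\beta_0,\qquad \eta=(\mu,\sigma),\qquad z_i(b)=u_i-bx_i,$$

and let $B$ bound $|b|$ on the support of the prior.

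The within-subject sum of squares is independent of $(\mathbf u,\mathbf x)$, and its likelihood involves only $\sigma$. We condition on it and absorb that likelihood into the prior. The resulting density $\pi(b,\eta)$ satisfies

$$|\partial_b\log\pi(b,\eta)|\le C, \tag{2}$$

and all our bounds are uniform over such $\pi$. The posterior is proportional to $\pi(b,\eta)\,p_\eta(\mathbf z(b))$, where

$$p_\eta(\mathbf z)=\mathbb E\prod_i\phi_{\sigma h}(z_i-\theta_i).$$

Here $\phi_t$ is the $\mathcal N(0,t^2)$ density, and the $\theta_i=\mu+\psi_i$ are drawn from $G\sim\mathcal{DP}(m,\mathcal N(\mu,c\sigma^2))$.

The constant $C$ may change from line to line, and $n$ is taken large. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $X\prec Y$ if, for every $\delta>0$, $|X|\le n^\delta Y$ w.o.p. These statements are always uniform in the parameters. Finally, put

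$$R=\log n,\qquad D_0=hR^2,\qquad D=hR^3.$$

With overwhelming probability $\max_i|u_i|\le R/2$, and then $|z_i(b)|\le R$ for all $i$ and $b$.

## 2.2 The Score

Differentiation gives

$$S_i(\mathbf z,\eta):=\frac{\partial}{\partial z_i}\log p_\eta(\mathbf z)=\frac{\mathbb E(\theta_i\mid\mathbf z,\eta)-z_i}{\sigma^2h^2}.$$

Given the subclusters, the posterior mean of $\theta_i$ is a convex combination of $\mu$ and the $z_j$. Hence

$$|S_i|\le Ch^{-2}(1+\max_j|z_j|). \tag{3}$$

Also, $p_\eta$ is a mixture over $\mathbf A$ of the densities $\mathcal N(\mu\mathbf 1,\sigma^2(h^2\mathbf I+c\mathbf{AA}'))$. When $\max_j|z_j|\le R$, the first two derivatives of their logarithms are bounded by a power of $n$. So, therefore, are the first derivatives of $S_i$ in $(\mathbf z,\eta)$.

Call $j\ne i$ a *neighbor* of $i$ if $|z_i-z_j|\le2D_0$.

**Lemma 1** *(i) If $|z_i|\le R$, then $|S_i|\le CR^2/h$.*

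*(ii) If $\max_k|z_k|\le R$ and $i$ has no neighbor, then $|S_i|\le CR$.*

*(iii) If $\max_k|z_k|\le R$ and $i,j$ are each other's only neighbors, then, up to a negligible error,*
$$S_j-S_i=\gamma\,\frac{z_i-z_j}{\sigma^2h^2},$$
*where $0\le\gamma\le1$, and $\gamma\ge1/2$ when $|z_i-z_j|\le h$.*

**Proof:** Condition on all the $\theta_j$ with $j\neq i$. The urn representation gives, for $|z_i|\le R$,

$$P(|\theta_i-z_i|>t\mid\mathbf z,\eta)\le\frac{(m+n)\phi_{\sigma h}(t)}{m\,\phi_{\sigma\sqrt{c+h^2}}(z_i-\mu)}\le\exp\Big(CR^2-\frac{t^2}{2\sigma^2h^2}\Big).$$

Integrating over $t\ge D_0$ proves (i). If all $|z_k|\le R$, the bound also shows that, outside an event of negligible posterior probability, only neighbors share a subcluster. That event contributes a negligible amount to the scores, since (3) also holds given the subclusters.

A subject alone in its subcluster has score $-(z_i-\mu)/\{\sigma^2(c+h^2)\}$, which proves (ii).

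In (iii), the formula holds with $\gamma=1$ given that $i,j$ form a subcluster, and with $\gamma=h^2/(c+h^2)$ given that both are alone. The odds of the first event against the second are $g(z_j\mid z_i)/\{m\,g(z_j)\}$. Here $g(z_j)\le C$ is the marginal density, and $g(\cdot\mid z_i)$ is normal with mean $z_i+O(Rh^2)$ and variance between $\sigma^2h^2$ and $2\sigma^2h^2$. For $|z_i-z_j|\le h$ the odds are at least $1/(Ch)$. $\square$

# 3 Comparing Posterior Variances

We first treat $\rho<2/3$. We then count near ties, show that they force the posterior to concentrate, and deduce the loss of coverage.

## 3.1 Few Replicates

Fix $b$, and let $f_b(z)=\mathbb E\,\phi_s(z+bx_1)$ be the density of $z_i(b)$. Define

$$\bar S_i(\mathbf z)=\frac{\partial}{\partial z_i}\log\int p_\eta(\mathbf z)\,\pi(\eta\mid b)\,d\eta,\qquad e_i=\bar S_i(\mathbf z(b))-(\log f_b)'(z_i(b)).$$

**Lemma 2** *If $0<a<1/3$, then $\mathbb E\,e_i^2\le R^C/(nh^3)$, uniformly in $b$.*

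**Proof:** By symmetry take $i=n$. Then $\bar S_n=(\log\hat f)'(z_n)$, where $\hat f$ is the posterior mean of $f=G*\phi_{\sigma h}$ given $z_1,\dots,z_{n-1}$. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Let $M$ denote $R^C/h$, with an exponent that may increase.

*Step 1: prior mass.* Fix $\eta$ and write $f_b=g*\phi_{\sigma h}$, where $g$ is a mixture of normal densities of variance $s^2-\sigma^2h^2$. For the points $t_k=kh/R$ in $[-R-1,R+1]$, put

$$p_k=(1-n^{-2})(h/R)\,g(t_k),\qquad I_k=[t_k,\;t_k+h^2n^{-2}].$$

By Poisson summation, a Riemann sum of mesh $h/R$ of a normal density with standard deviation at least $h/C$ equals $1+O(e^{-R^2/C})$. Applying this to the components of $g(\theta)$ and of $g(\theta)\phi_{\sigma h}(z-\theta)$ gives

$$\sum_kp_k\le1-\tfrac12n^{-2},\qquad \sum_kp_k\,\phi_{\sigma h}(z-t_k)\ge(1-2n^{-2})f_b(z)\quad(|z|\le R).$$

In the second bound the omitted grid points contribute $O(e^{-1/(Ch^2)})$, while $f_b\ge e^{-CR^2}$. Moving $t_k$ within $I_k$ changes the kernel by a factor $1+O(Rn^{-2})$. So if $G(I_k)\ge p_k$ for all $k$, then $f\ge(1-1/n)f_b$ on $[-R,R]$.

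Represent the $G(I_k)$ and the remaining mass by normalized independent gamma variables. The event $\{G(I_k)\ge p_k\text{ for all }k\}$ occurs if the $k$th variable lies in $[p_k,p_k+n^{-4}]$ for each $k$ and the remaining one is at most $n^{-4}$. There are $O(R^2/h)$ intervals, with shape parameters in $[e^{-CR^2},1]$, so this has probability at least $e^{-M}$. Therefore, w.o.p., the prior mean of $\prod_{i<n}(f/f_b)(z_i)$ is at least $e^{-M}$.

*Step 2: Hellinger error.* Divide $[-R,R]$ into intervals of length between $h/2$ and $h$. Every $f$ satisfies $|f^{(k)}|\le\sqrt{k!}\,(\sigma h)^{-k-1}$. Thus on each interval $f$ and $f'$ are within $e^{-R^3}$ of a Taylor polynomial of degree $\lceil R^3\rceil$ and its derivative.

Rounding the coefficients divides the possible $f$ into $J\le e^M$ classes, within each of which the densities differ by at most $3e^{-R^3}$ on $[-R,R]$. Let $U_l$ be the upper envelope of class $l$, and put $A_l=\int_{-R}^R\sqrt{U_lf_b}$. By Markov's inequality, w.o.p.,

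$$\prod_{i<n}(U_l/f_b)^{1/2}(z_i)\le Je^{R^2}A_l^{\,n-1}\quad\text{for all }l.$$

For $f$ in class $l$ we have $A_l\le1-H^2(f,f_b)/2$, up to a negligible error. So the likelihood ratio of every $f$ is at most $\exp\{M-(n-1)H^2(f,f_b)\}$. By Step 1, w.o.p. the posterior mass of $\{H^2>M/n\}$ is negligible. Convexity gives

$$\mathbb E\,H^2(\hat f,f_b)\le M/n. \tag{4}$$

*Step 3: score error.* Put $e=(\log\hat f)'-(\log f_b)'$. Let $I$ be one of the intervals, and let $H_I^2$ be its contribution to $H^2(\hat f,f_b)$. On $I$ we have $|(\log f_b)'|\le CR$, so $f_b$ varies by at most a factor of $2$. Also $|(\log\hat f)'|\le CR^2/h$ by Lemma 1(i).

If $\hat f>8\max_If_b$ somewhere in $I$, then $\hat f\ge4f_b$ on a subinterval of length $h/(CR^2)$. Hence $\int_If_b\le CR^2H_I^2$, and $\int_Ie^2f_b\le CR^6h^{-2}H_I^2$.

Otherwise $d=\hat f-f_b$ satisfies $\int_Id^2/f_b\le CH_I^2$, and we use

$$e=\{d'-d\,(\log\hat f)'\}/f_b.$$

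A polynomial $q$ of degree $k$ satisfies $\|q'\|_{L^2(I)}\le Ck^2|I|^{-1}\|q\|_{L^2(I)}$ (Hille, Szegő and Tamarkin 1937). Apply this to the Taylor polynomial of $d$. Since $f_b\ge e^{-CR^2}$, we obtain $\int_Ie^2f_b\le CR^{12}h^{-2}H_I^2$, up to a negligible error.

Now sum over $I$ and use (4). By (3), the event $|z_n|>R$ contributes a negligible amount. $\square$

**Theorem 1** *Under Assumptions 1–4 with $0<\rho<2/3$, the total variation distance between the Dirichlet posterior of $\beta$ and $\mathcal N(\hat\beta,V_N)$ tends to zero in probability, and $V_D/V_N\to1$ in probability. Equal-tailed credible intervals have asymptotically nominal coverage.*

**Proof:** Let $\ell(b)$ be the log marginal posterior density. By (2), $\ell'(b)=-\sum_ix_i\bar S_i+O(1)$.

Given $\mathbf z(b)$, the $x_i$ are independent. The density of $x_i$ relative to its unconditional law is proportional to

$$\exp\{-(bz_ix+b^2x^2/2)/s^2\}. \tag{5}$$

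Its mean $\bar x_b(z_i)$ satisfies $|\bar x_b(z)|\le C|b|(1+|z|)$. The $e_i$ are functions of $\mathbf z(b)$. Splitting $x_i$ into its conditional mean and the remainder, and using Lemma 2, we get

$$\mathbb E\Big|\sum_ix_ie_i\Big|\le C(1+\sqrt n|b|)\Big(\sum_i\mathbb E\,e_i^2\Big)^{1/2}\le n^{1/2-\delta}(1+\sqrt n|b|)$$

for some $\delta\in(0,1/2)$. This is where $a<1/3$ is needed.

Next, $(\log f_b)'(z)=-\{z+b\bar x_b(z)\}/s^2$, so

$$-s^2\sum_ix_i(\log f_b)'(z_i)=\sum_ix_iu_i-b\sum_ix_i\{x_i-\bar x_b(z_i)\}.$$

The last sum has standard deviation $O(\sqrt n)$ and mean $nv(b)$, where $v(b)=\mathbb E\operatorname{Var}(x_1\mid z_1(b))$. By (5), $v(b)\ge1/C$ and $v(b)=v_x+O(b^2)$. Thus

$$\ell'(b)=s^{-2}\Big\{\sum_ix_iu_i-nb\,v(b)\Big\}+\mathcal R(b),\qquad\mathbb E|\mathcal R(b)|\le Cn^{1/2-\delta}(1+\sqrt n|b|).$$

The variable $U=\int|\mathcal R(b)|(1+nb^2)^{-1}db$ has mean $O(n^{-\delta}R)$, and $|\int_0^b\mathcal R|\le(1+nb^2)U$. With $t=\sqrt n\,b$ we therefore have, uniformly over the whole support,

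$$\ell(b)-\ell(0)=\frac{t\sum_ix_iu_i}{s^2\sqrt n}-\frac1{s^2}\int_0^ty\,v(y/\sqrt n)\,dy+o_P(1)(1+t^2).$$

The integral tends to $v_xt^2/2$ and is at least $t^2/C$. Dominated convergence gives the normal approximation, both in total variation and for the first two moments. Its center agrees with $\hat\beta$ up to $o_P(n^{-1/2})$, and the central limit theorem gives the coverage statement. $\square$

## 3.2 Near Ties

From now on $0<a<2$. We work in a part of the tail where the sample is sparse enough for Lemma 1 to apply. Fix a small $\epsilon>0$ and put

$$N=n^{\min(a,1)-\epsilon},\qquad\zeta=s\sqrt{2\log(n/N)},\qquad K=N^2h=n^{\min(a,2-a)-2\epsilon+o(1)}.$$

We take $\epsilon$ small enough that $K\ge n^{10\epsilon}$. Note that $ND\prec n^{-\epsilon}$ and $KD\prec1$.

The *zone* is the interval $[\zeta-3B-3,\;\zeta+3B+3]$. In the zone, the density of $z_i(b)$ is $n^{o(1)}N/n$, even conditionally on $x_i$. A pair $\{i,j\}$ is *close at $b$* if $z_i(b)$ and $z_j(b)$ lie in the zone and differ by at most $3D$.

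**Lemma 3** *Fix $b$ and $b'$.*

*(i) The zone contains $\prec N$ of the $z_i(b)$, and the largest number in a subinterval of length $6D$ is $\prec1$.*

*(ii) The number of triples of distinct subjects with $\{i,j\}$ close at $b$ and $\{i,k\}$ close at $b'$ is $\prec n^{-\epsilon}K$.*

*(iii) Let $\xi_i=(u_i,x_i)$. Let $g$ be a symmetric kernel with $|g|\le C$ that vanishes unless the pair is close at $b$. Then $\sum_{i<j}\{g(\xi_i,\xi_j)-\mathbb Eg\}\prec\sqrt K$. In particular, $\prec K$ pairs are close at $b$.*

**Proof:** Part (i) follows from binomial tail bounds and a union bound.

For (ii), the expected number of triples is $\Lambda\prec N^3D^2\prec n^{-\epsilon}K$. The probability of finding $k$ disjoint triples is at most $\Lambda^k/k!$, so a maximal disjoint family has size $\prec1+\Lambda$. By (i), each subject lies in $\prec1$ triples, and (ii) follows.

For (iii), put $g_1(\xi)=\mathbb Eg(\xi,\xi_1)$. This vanishes outside the zone and is $\prec ND/n$. The Doob martingale of the sum has increments $X_j-\mathbb E(X_j\mid\xi_1,\dots,\xi_{j-1})$, where

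$$X_j=\sum_{i<j}g(\xi_i,\xi_j)+(n-j)g_1(\xi_j).$$

Fix $\delta>0$, and stop the martingale when the counts in (i) first exceed $n^{\delta/2}N$ or $n^{\delta/2}$. This has negligible probability. Before stopping, $|X_j|\le n^\delta$ and the conditional mean of $|X_j|$ is at most $n^\delta K/n$. The total conditional variance is therefore at most $n^{2\delta}K$.

Freedman (1975) bounds the probability of a deviation $t$ by $2\exp\{-t^2/(2V+2At)\}$, for increments bounded by $A$ and total conditional variance at most $V$. Taking $t=n^{2\delta}\sqrt K$ completes the proof. $\square$

We detect near ties with the odd $C^4$ function $\omega(y)=y(1-y^2)_+^5$. Its second difference $W(y,t)=\omega(y)-\frac12\{\omega(y+t)+\omega(y-t)\}$ satisfies

$$|W(y,t)|\le C\min(t^2,1),\qquad yW(y,t)\ge\tfrac12y^2\min(t^2,1)\ \text{ for }|y|\le1/C. \tag{6}$$

The second bound holds because $W(0,t)=0$, $\partial_yW(0,t)=1-\omega'(t)\ge\min(t^2,1)$ and $|\partial_y^2W|\le C\min(t^2,1)$.

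Let $\chi_{ij}$ be the indicator that $(u_i+u_j)/2$ is within $B+1$ of $\zeta$. Put $y_{ij}(b)=\{z_i(b)-z_j(b)\}/D$ and $\Delta(b,b')=\min(|b-b'|/D,1)$. If $\chi_{ij}=1$ and $|y_{ij}|\le3$ at some value of $b$, then at every value of $b$ both subjects and all their neighbors lie in the zone. Define

$$T(b)=\sum_{i<j}\chi_{ij}\big\{2\omega'(y_{ij}(b))-Ds^{-2}(u_i-u_j)\,\omega(y_{ij}(b))\big\},$$

$$Q(b,\eta,b')=\sum_{i<j}\chi_{ij}\,D(S_j-S_i)\big\{\omega(y_{ij}(b))-\omega(y_{ij}(b'))\big\},$$

where the scores are evaluated at $(\mathbf z(b),\eta)$.

Write $\partial_{ij}=\partial/\partial u_i-\partial/\partial u_j$. Since $\chi_{ij}$ is constant in this direction, Gaussian integration by parts gives

$$\mathbb E[\chi_{ij}\,\partial_{ij}F]=s^{-2}\,\mathbb E[\chi_{ij}(u_i-u_j)F] \tag{7}$$

for bounded $C^1$ functions $F$ whose derivatives grow at most polynomially. In particular, $\mathbb E\,T(b)=0$.

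**Lemma 4** *For every $\delta>0$, w.o.p., simultaneously for all $b,b',\eta$,*

$$|T(b)-T(0)|\le n^\delta\sqrt K\,\Delta(b,0),\qquad Q(b,\eta,b')\ge n^{-\delta}K\Delta(b,b')^2-n^\delta.$$

**Proof:** When $\max_i|u_i|\le R/2$, the functions $T$, $T'$, $Q$ and $K\Delta^2$ have Lipschitz constants bounded by a power of $n$. By a union bound over a grid of polynomial size, it suffices to bound $T$, $T'$ and $Q$ at fixed arguments.

Both $T(b)$ and $DT'(b)$ have mean zero and are covered by Lemma 3(iii). They are therefore $\prec\sqrt K$, which proves the first inequality.

For the second, write $\Delta=\Delta(b,b')$, and take neighbors with respect to $\mathbf z=\mathbf z(b)$. By Lemma 1, $a_{ij}=D(S_j-S_i)$ is $\prec1$, and it is $\prec D$ if neither subject has a neighbor. Let $\mathcal P$ be the set of pairs with $|y_{ij}(b)|\le3$ and $(z_i+z_j)/2$ within $2B+1$ of $\zeta$.

*Pairs outside $\mathcal P$.* Such a pair contributes only if $\chi_{ij}=1$, $|y_{ij}(b)|>3$ and $|y_{ij}(b')|\le1$. This forces $\Delta=1$, and the pair is close at $b'$. Those pairs in which neither subject has a neighbor contribute $\prec KD\prec1$ in total. By Lemma 3(ii), the others contribute $\prec n^{-\epsilon}K\Delta^2$.

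*Pairs in $\mathcal P$.* Condition on $\mathbf z$, which fixes $\mathcal P$ and the $a_{ij}$. The $x_i$ are then independent with laws (5), and

$$y_{ij}(b')=y_{ij}(b)+t_{ij},\qquad t_{ij}=(b-b')(x_i-x_j)/D.$$

Each term is $\prec\Delta$. There are $\prec K$ subjects involved, each in $\prec1$ terms. By the bounded differences inequality (McDiarmid 1989), the sum differs from its conditional mean by $\prec\sqrt K\Delta$.

By (5), the conditional laws of $x_i$ and $x_j$ differ by $O(D)$ in total variation. In each term we may therefore give $x_j$ the law of $x_i$, at a total cost $\prec KD\prec1$. Exchanging $x_i$ and $x_j$ now changes the sign of $t_{ij}$. It leaves $\chi_{ij}$ fixed, because $u_i+u_j=z_i+z_j+b(x_i+x_j)$. The mean of the term becomes

$$a_{ij}\,\mathbb E\big[\chi_{ij}W(y_{ij}(b),t_{ij})\big],$$

which is at most $C|a_{ij}|\Delta^2$ in absolute value by (6). There are three kinds of pairs.

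1. Pairs in which some member has a third subject as a neighbor contribute $\prec n^{-\epsilon}K\Delta^2$.
2. Pairs in which neither member has a neighbor contribute $\prec KD\prec1$.
3. In the remaining pairs, $i$ and $j$ are each other's only neighbors, so $|y_{ij}(b)|\le2/R$. By Lemma 1(iii) and (6), each contributes, up to a negligible error, at least
$$\frac{\gamma(z_i-z_j)^2}{2\sigma^2h^2}\,\mathbb E\big[\chi_{ij}\min(t_{ij}^2,1)\big]\ge0.$$

Consider the pairs with $h/2\le|z_i-z_j|\le h$ and midpoint within $1$ of $\zeta$. Their expected number is $n^{o(1)}K$. By Lemma 3(ii) and (iii), w.o.p. at least $n^{-\delta/2}K$ of them are of the third kind.

For these pairs $\chi_{ij}=1$, $\gamma\ge1/2$ and $\min(t_{ij}^2,1)\ge\Delta^2(x_i-x_j)^2/4$. In the zone, the normalized density (5) is at least $e^{-C\sqrt R}$. Each of these pairs therefore contributes at least $n^{-o(1)}\Delta^2$.

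Altogether, for every $\delta>0$, w.o.p.,

$$Q\ge n^{-\delta}K\Delta^2-n^\delta\big(1+\sqrt K\Delta+n^{-\epsilon}K\Delta^2\big).$$

Take $2\delta<\epsilon$ and use $n^\delta\sqrt K\Delta\le\frac14n^{-\delta}K\Delta^2+n^{3\delta}$. Since $\delta$ is arbitrarily small, the lemma follows. $\square$

## 3.3 A Concentration Theorem

Integration by parts equates a posterior average of $T$ with an average of $Q$ over two posterior draws. Lemma 4 then forces the two draws to be close. We apply this to a flattened version of the posterior, so as to obtain bounds strong enough to control moments. Define

$$w(L)=n^\epsilon D\big\{K^{-1/2}\min(L/D,1)+K^{-1}\big\}^{1/2}.$$

**Theorem 2** *Suppose Assumptions 1–4 hold, and let $1/n\le L\le2B$. With probability at least $1-n^{-\epsilon/2}$, the posterior conditioned on $|b|\le L$ gives all but a negligible part of its mass to an interval of length at most $3w(L)$. The bounds are uniform in $L$.*

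**Proof:** Write $w=w(L)$, so that $w\le D$. Cut the part of $[-L,L]$ in the support into consecutive cells of length $w$, the last possibly shorter. Let $Z_l$ be the integral of $\pi(b,\eta)p_\eta(\mathbf z(b))$ over $b$ in cell $l$ and all $\eta$. Let $\Pi_l$ be the posterior conditioned on that cell. With $\lambda=1/R$, define

$$q_l=\frac{Z_l^\lambda}{\sum_kZ_k^\lambda},\qquad\nu=\sum_lq_l\Pi_l.$$

The log likelihood has $\partial_{ij}$-derivative $S_i-S_j$. Differentiating $q_l$ and $\Pi_l$ and using the law of total covariance, we find

$$\partial_{ij}\!\int\! F\,d\nu=\int\!\partial_{ij}F\,d\nu+\lambda\operatorname{Cov}_\nu(F,S_i-S_j)+(1-\lambda)\sum_lq_l\operatorname{Cov}_{\Pi_l}(F,S_i-S_j).$$

Take $F=\omega(y_{ij}(b))$, apply (7) to $\int F\,d\nu$, multiply by $D$ and sum over pairs. Writing each covariance as an integral over two independent draws gives

$$\mathbb E\int T\,d\nu=\mathbb E\Big[\lambda\iint Q\,d\nu\,d\nu+(1-\lambda)\sum_lq_l\iint Q\,d\Pi_l\,d\Pi_l\Big]. \tag{8}$$

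Since $\mathbb E\,T(0)=0$, we may replace $T$ by $T-T(0)$ on the left. Now apply Lemma 4 to both sides with $\delta=\epsilon/6$. The exceptional event contributes a negligible amount, because $|T|$ and $|Q|$ are at most $n^C(1+\max_i|u_i|)$ by (3). We obtain

$$\mathbb E\iint\Delta^2\,d\nu\,d\nu\le n^{3\delta}\big\{K^{-1/2}\min(L/D,1)+K^{-1}\big\}=n^{-3\epsilon/2}(w/D)^2.$$

Points in cells that are neither equal nor adjacent have $\Delta\ge w/D$. By Markov's inequality, with probability at least $1-n^{-\epsilon/2}$,

$$\sum_{|l-k|\ge2}q_lq_k\le n^{-\epsilon}.$$

On this event, some block of at most three consecutive cells has $q$-mass at least $1-n^{-\epsilon}$, and one cell of the block has $q$-mass at least $1/4$. Every cell outside the block therefore has

$$Z_l/\max_kZ_k\le(4n^{-\epsilon})^{R}.$$

This is negligible, and the number of cells is at most a power of $n$. $\square$

## 3.4 Variance Comparison and Coverage

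We can now state the result for many replicates.

**Theorem 3** *Suppose Assumptions 1–4 hold with $2/3<\rho<4$.*

*(i) $V_D/(\beta_D-\beta_0)^2\to0$ in probability. Consequently, the coverage of the equal-tailed credible interval of any fixed level less than one tends to zero. The same holds for $\beta_D\pm k\sqrt{V_D}$ with $k$ fixed.*

*(ii) For every $\delta>0$, with probability tending to one,*
$$V_D\le n^\delta\max\big(r^{-5/4},\;n^{-1}r^{-3/4}\big).$$
*In particular, if $4/5<\rho<4$, then $V_D/V_N\to0$ in probability at a polynomial rate.*

**Proof:** For (ii), take $L=B$ in Theorem 2. With probability tending to one,

$$V_D\le Cn^{2\epsilon}D^2K^{-1/2}=n^{3\epsilon+o(1)}\,h^2\,n^{-\min(a,2-a)/2}.$$

Since $\epsilon$ is arbitrarily small, this is the stated bound.

For (i), put $L_0=n^{-1/2}/R$. We first show that the posterior mass of $[-L_0,L_0]$ tends to zero in probability. Let $Z_{\mathbf u}(I)$ be the integral of $\pi(b,\eta)p_\eta(\mathbf u-b\mathbf x)$ over $b\in I$ and all $\eta$. The mass in question is at most

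$$F(\mathbf u)=\frac{Z_{\mathbf u}([-L_0,L_0])}{Z_{\mathbf u}([-2n^{-1/2},2n^{-1/2}])}\le1.$$

Let $b_l=3lL_0$ for $1\le l\le R/4$. Replacing $\mathbf u$ by $\mathbf u-b_l\mathbf x$ translates the likelihood, so (2) gives

$$\sum_lF(\mathbf u-b_l\mathbf x)\le C\sum_l\frac{Z_{\mathbf u}([b_l-L_0,b_l+L_0])}{Z_{\mathbf u}([-n^{-1/2},n^{-1/2}])}\le C.$$

Given $\mathbf x$, the density of $\mathbf u$ relative to the law of $\mathbf u-b_l\mathbf x$ has second moment $\exp(b_l^2\sum_ix_i^2/s^2)\le C$. By the Cauchy–Schwarz inequality, $\{\mathbb EF(\mathbf u)\}^2\le C\,\mathbb EF(\mathbf u-b_l\mathbf x)$. Averaging over $l$ yields

$$\mathbb EF(\mathbf u)\le CR^{-1/2}. \tag{9}$$

Next, $\kappa=a+\frac12\min(a,2-a)-\frac12$ is positive, because $a>1/3$. For every $L\ge L_0$,

$$\frac{w(L)^2}{L^2}\le n^{2\epsilon}(\tau+\tau^2),\qquad\text{where }\ \tau=\frac{D}{L_0\sqrt K}=n^{-\kappa+\epsilon+o(1)}.$$

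Choosing $\epsilon<\kappa/6$ gives $w(L)\le n^{-\epsilon}L$.

Let $L_k=2^kL_0$, up to the first $k$ with $L_k\ge B$. There are $O(R)$ such values. So with probability tending to one, Theorem 2 holds for all of them, giving intervals $J_k\subset[-L_k,L_k]$ of length at most $3n^{-\epsilon}L_k$.

Suppose that $J_k\subset[-L_{k-1},L_{k-1}]$ for every $k\ge1$. Downward induction then puts all but negligible posterior mass in $[-L_0,L_0]$. By (9), this has probability tending to zero.

Otherwise, take the largest $k$ for which the inclusion fails. The same induction puts all but negligible posterior mass in $J_k$, and $J_k$ contains a point of modulus greater than $L_k/2$. Since $|b|\le B$, it follows that

$$|\beta_D-\beta_0|\ge L_k/3,\qquad V_D\le10\,n^{-2\epsilon}L_k^2.$$

This proves the first assertion of (i). By Chebyshev's inequality, the smaller of the posterior masses on the two sides of $\beta_0$ tends to zero in probability, and the coverage statements follow. $\square$

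## 3.5 Generalization

The proofs use $c$ and $m$ only through bounds that are uniform on compact subsets of $(0,\infty)^2$. They never use the equality of the true variance of $\psi_i$ with $c\sigma_0^2$. We may therefore add $(c,m)$ to $\eta$, with a joint prior as in Assumption 1, and let the true random effects be $\mathcal N(0,\tau_0^2)$ for any $\tau_0>0$. Theorems 1–3 then hold with $V_N=\tau_0^2/(nv_x)$. In particular, learning the precision and the base variance within fixed bounds does not restore coverage.

We may also hold $\sigma$ fixed. The theorems then apply to meta-regression with $n$ studies and a common known sampling variance $\sigma^2/r$.

# 4 Discussion

In the setting of Section 2.1, the Dirichlet intervals for a subject-level effect are valid below $r=n^{2/3}$ and invalid between $n^{2/3}$ and $n^4$, on the scale of exponents. Between $n^{4/5}$ and $n^4$ they are also shorter than the normal intervals by a power of $n$. The normal intervals remain valid throughout. Thus a shorter Dirichlet interval is not by itself evidence that extraneous variability has been removed. It can come from fitting $\beta$ to accidental ties among the residuals.

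These are frequentist statements for normally distributed random effects. They do not rule out real gains when the random effects are far from normal. They are also asymptotic, and the proofs give up subpolynomial factors, so they do not supply a numerical cutoff for a given study.

Several cases remain open. We have not treated $\rho=2/3$ or $\rho\ge4$, and we have not determined $V_D/V_N$ for $2/3<\rho\le4/5$. So the exponent $2/3$ is proved to be sharp, while $4/5$ and $4$ are not. Priors with unbounded support, a precision that grows with $n$, and models with several covariates are also outside the theorems.

## References

- Blackwell, D. and MacQueen, J. B. (1973). "Ferguson Distributions via Pólya Urn Schemes." *Annals of Statistics* **1**, 353-355.
- Burr, D. and Doss, H. (2005). "A Bayesian Semiparametric Model for Random-Effects Meta-Analysis." *Journal of the American Statistical Association* **100**, 242-251.
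- Bush, C. A. and MacEachern, S. N. (1996). "A Semiparametric Bayesian Model for Randomised Block Designs." *Biometrika* **83**, 275-285.
- Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). "Small Bandwidth Asymptotics for Density-Weighted Average Derivatives." *Econometric Theory* **30**, 176-200.
- Chae, M. (2015). *The Semiparametric Bernstein–von Mises Theorem for Models with Symmetric Error.* Ph.D. thesis, Seoul National University. arXiv:1510.05247.
- Chae, M., Kim, Y. and Kleijn, B. J. K. (2019). "The Semi-Parametric Bernstein–von Mises Theorem for Regression Models with Symmetric Errors." *Statistica Sinica* **29**, 1465-1487.
- Chen, J. and Wu, Y. (2026). "Sharp Regret-Hellinger Bounds for Gaussian Empirical Bayes via Polynomial Approximation." arXiv:2605.02070.
- Diaconis, P. and Freedman, D. (1986). "On Inconsistent Bayes Estimates of Location." *Annals of Statistics* **14**, 68-87.
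- Ferguson, T. S. (1973). "A Bayesian Analysis of Some Nonparametric Problems." *Annals of Statistics* **1**, 209-230.
- Freedman, D. A. (1975). "On Tail Probabilities for Martingales." *Annals of Probability* **3**, 100-118.
- Ghosal, S. and van der Vaart, A. (2007). "Posterior Convergence Rates of Dirichlet Mixtures at Smooth Densities." *Annals of Statistics* **35**, 697-723.
- Hille, E., Szegő, G. and Tamarkin, J. D. (1937). "On Some Generalizations of a Theorem of A. Markoff." *Duke Mathematical Journal* **3**, 729-739.
- Ignatiadis, N. and Kankanala, S. (2026). "Compound Decisions and Empirical Bayes via Bayesian Nonparametrics." arXiv:2602.20115.
- Jiang, W. and Zhang, C.-H. (2009). "General Maximum Likelihood Empirical Bayes Estimation of Normal Means." *Annals of Statistics* **37**, 1647-1684.
- Kyung, M., Gill, J. and Casella, G. (2009). "Characterizing the Variance Improvement in Linear Dirichlet Random Effects Models." *Statistics and Probability Letters* **79**, 2343-2350.
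- Kyung, M., Gill, J. and Casella, G. (2010). "Estimation in Dirichlet Random Effects Models." *Annals of Statistics* **38**, 979-1009.
- Li, Y., Müller, P. and Lin, X. (2011). "Center-Adjusted Inference for a Nonparametric Bayesian Random Effect Distribution." *Statistica Sinica* **21**, 1201-1223.
- McDiarmid, C. (1989). "On the Method of Bounded Differences." In *Surveys in Combinatorics*, Cambridge University Press, 148-188.
- Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). "The Bayesian Analysis of Complex, High-Dimensional Models: Can It Be CODA?" *Statistical Science* **29**, 619-639.
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I.* Springer.
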